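\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{Pairwise Disapproval at Most $k-100\ln k$ Guarantees\\
a Nonempty Hare Core for Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of $k$ candidates is in the Hare core if no coalition can use its
proportional share of the seats to make all its members better off.  Such a
committee always exists for approval ballots, but not for additive utilities.
We locate the amount of disapproval at which existence breaks down.  Let
utilities lie in $[0,1]$, and measure disapproval by the shortfall from one.
Let $q$ be the largest total disapproval of a pair of voters, where each
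candidate contributes the larger of the two shortfalls.  For $k\ge2$ and
$q\le k-100\ln k$, we prove that the exact Hare core is nonempty.  Moreover,
some committee resists all fractional deviations.  For every $k\ge3$ the Hare
core can be empty with $q\le k+3$, so the threshold is $k$ up to an additive
$O(\log k)$.  In particular, each voter may have total disapproval
$k/2-50\ln k$.  For fractional deviations, the constant $1/2$ is optimal even
with approval ballots.  The existence proof is nonconstructive and places the
rounding step inside a fixed-point argument.  When each voter has total
disapproval at most $k/3$, a polynomial-time ranking gives the same stability.
\end{abstract}

\section{Introduction}

An additive election has a set $C$ of $m$ candidates, a committee size $k$,
and a finite set $\N$ of voters with positive weights $w_i$ of total one.
Voter $i$ has a utility vector $u_i\in[0,1]^C$.  Approval ballots are the case
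$u_i\in\{0,1\}^C$.  We identify sets with their indicator vectors and write
$f(z)=\sum_c f_cz_c$ and $|z|=\sum_c z_c$.  A nonzero target $z\in[0,1]^C$
blocks a size-$k$ committee $W\subseteq C$ if
\begin{equation}\label{eq:block}
  \sum_{i:\,u_i(z)>u_i(W)}w_i\ \ge\ \frac{|z|}{k}.
\end{equation}
The voters in this sum are the gainers.  The committee is in the \emph{Hare
core} if no candidate set blocks it.  It is in the \emph{fractional core} if no
target blocks it.  The second property is stronger: it also excludes
lotteries that a coalition can afford in expectation.  Throughout, a committee
is an ordinary set of $k$ candidates.

Aziz et al.~\cite{aziz2017} defined the core for approval committees.
Fang~\cite{fang2026} showed that it is nonempty if no voter disapproves more
than two candidates, by analyzing the set of candidates left out.  Becker,
Greger, and Peters~\cite{becker2026} then proved nonemptiness for all approval
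elections.  Their core+ admits fractional targets, but only those that give
each deviator a full additional unit of utility.  For additive utilities the
Hare core can be empty~\cite{fain2018,pps2021}.  General positive results
therefore relax it, by a multiplicative factor~\cite{munagala2022} or by
ignoring gains below one unit~\cite{skowron2026}.  Lindahl equilibrium gives
exact stability against all targets, but it selects candidates
fractionally~\cite{foley1970,fain2016,kroer2025,goel2026}.  On structured
domains, such outcomes can be implemented by lotteries with weaker guarantees
for the realized committee~\cite{avramidis2026}.

We ask how much disapproval is compatible with exact stability of a single
committee.  Put $h_{ic}=1-u_{ic}$ and define
\begin{equation}\label{eq:rq}
  r=\max_i h_i(C),
  \qquad
  q=\max_{i,j}\sum_{c\in C}\max\{h_{ic},h_{jc}\}.
\end{equation}
We call $r$ the co-rank and $q$ the pairwise co-rank.  The case $i=j$ is
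allowed, so $r\le q\le\min\{2r,m\}$.  For approval ballots with disapproval
sets $H_i$, these parameters are $\max_i|H_i|$ and $\max_{i,j}|H_i\cup H_j|$.
Fang's domain consists of the approval elections with $r\le2$.

We show that the transition occurs at $q=k$, up to an additive $O(\log k)$,
for both versions of the core.  For approval ballots, $q<k$ says that in every
committee any two voters approve a common member.  This member may depend on
the pair.  The effect of such overlap is that a deviating coalition must keep
candidates that the other voters also value, and it must pay for them alone.
A logarithmic overlap makes this cost large enough to absorb the errors caused
by indivisibility.  We know of no earlier exact existence theorem for cardinal
utilities under a condition of this kind.

\section{Selection rule and main theorems}

\begin{theorem}[Pairwise co-rank core theorem]\label{thm:main}
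Let $m\ge k\ge2$.  Every additive election with
\[
  q\le k-100\ln k
\]
has a committee in the fractional core, and hence a nonempty Hare core.  In
particular, this holds whenever $r\le k/2-50\ln k$.
\end{theorem}

The numbers of voters and candidates are unrestricted.  The proof uses
Brouwer's theorem, and the hypothesis can be met only when $k\ge648$.  The
following explicit rule applies to small committees as well.

Each voter holds a price vector $p_i$, initially equal to $u_i$.  Write
$P=\sum_iw_ip_i$.  Let $R$ be the set of unranked candidates, initially $C$.
Whenever a candidate $c\in R$ has $P_c=1$, append it to the ranking, remove it
from $R$, and freeze its prices.  Tied candidates are removed one at a time in
a fixed order.  Between removals, each price $p_{ic}$ with $c\in R$ increases
continuously at the rate
\begin{equation}\label{eq:rate}
  h_i(C)\,\frac{u_{ic}}{u_i(R)}\quad\text{if }u_i(R)>0,
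  \qquad\qquad
  \frac{h_i(C)}{|R|}\quad\text{if }u_i(R)=0.
\end{equation}
Thus each voter spends her total disapproval as a budget.  Continuous
purchasing is familiar from Phragm\'en's method~\cite{brill2017}, and
redirecting support to the remaining candidates from cumulative transfer
rules~\cite{skowron2020}.

\begin{theorem}[Ranking theorem]\label{thm:rank}
The rule ranks all candidates, in polynomial time on rational input.  For
every $k\in\{1,\dots,m\}$ with $k\ge q+\min\{r,m-k\}$, the first $k$ candidates
form a committee in the fractional core.  In particular, one ranking serves
all committee sizes $k\ge3r$.
\end{theorem}

The linear terms in Theorem~\ref{thm:main} are optimal in the following sense.

\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $k\ge3$, some additive election with $q\le k+3$ has an
empty Hare core.
\item[(b)] Whenever $2\le k<m\le2k$, some approval election with $q=k+1$ has
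no committee in the fractional core.
\item[(c)] For every $k\ge2$, some two-voter approval election with
$r=\lfloor k/2\rfloor+1$ has no committee in the fractional core.
\end{enumerate}
\end{theorem}

\section{Proof}

If $m=k$, nobody gains from any target against $W=C$.  We therefore take
$m>k$ and put
\[
  s=m-k,\qquad \gamma=k-q.
\]
Following~\cite{fang2026}, we work with the missing set $B=C\setminus W$.
Every voter satisfies $u_i(B)+h_i(B)=s$.  We write $t_+=\max\{t,0\}$.

\subsection{Blocking forces overpayment}

A \emph{price system} for $W$ is a family of vectors $p_i\ge u_i$ with two
properties.
\begin{enumerate}
\item[(P1)] The average $P=\sum_iw_ip_i$ satisfies $P_c\le1$ for all $c$, with
equality on $W$.
\item[(P2)] For each voter with $u_i(B)>0$, there is $\alpha_i>0$ such that
$p_{ic}\le\alpha_iu_{ic}$ on $W$ and $p_{ic}=\alpha_iu_{ic}$ on $B$.
\end{enumerate}
These conditions adapt Lindahl prices~\cite{foley1970}.  Related certificates
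appear in~\cite{ppss2021,becker2026,skowron2026}.  By (P1), the average of the
payments $p_i(W)$ is $k$.  The classical argument derives stability when all
payments equal $k$.  The additional requirement $p_i\ge u_i$ lets us tolerate
unequal payments.

\begin{lemma}\label{lem:price}
Suppose that $W$ has a price system and is blocked by $z$.  Let $S$ be the set
of gainers, let $\sigma$ be its weight, and put $\theta=\max_{i\in S}h_i(B)$.
Then
\begin{equation}\label{eq:under}
  \sum_{i\in S}w_ip_i(W)<\sigma k-(1-\sigma)(\gamma+\theta).
\end{equation}
Consequently some voter $j$ has $p_j(W)>k+\gamma+\theta$.  In particular, a
committee is in the fractional core if it has a price system in which every
payment is at most $k+\gamma$.
\end{lemma}

\begin{proof}
Choose a gainer $i$ with $h_i(B)=\theta$, and let $j$ be any voter.  Put
$g_c=\min\{u_{ic},u_{jc}\}$.  By \eqref{eq:rq}, $g(C)\ge m-q=s+\gamma$.
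Because $i$ gains,
\[
  g(\one-z)\le u_i(\one-z)<u_i(B)=s-\theta.
\]
Subtraction shows that every voter $j$ satisfies
\begin{equation}\label{eq:spill}
  p_j(z)\ge u_j(z)\ge g(z)>\gamma+\theta.
\end{equation}
Every gainer $i$ has $u_i(B)>0$.  Hence (P2) gives
\[
  p_i(z)-p_i(W)
  =\sum_{c\in B}p_{ic}z_c-\sum_{c\in W}p_{ic}(1-z_c)
  \ge\alpha_i\bigl(u_i(z)-u_i(W)\bigr)>0.
\]
Finally, $P(z)\le|z|\le\sigma k$ by (P1) and \eqref{eq:block}.  Together with
\eqref{eq:spill}, this yields
\[
  \sum_{i\in S}w_ip_i(W)<P(z)-\sum_{j\notin S}w_jp_j(z)
  \le\sigma k-(1-\sigma)(\gamma+\theta).
\]
Since $P(W)=k$, it follows that
$\sum_{j\notin S}w_jp_j(W)>(1-\sigma)(k+\gamma+\theta)$.  So there are voters
outside $S$, and one of them pays more than $k+\gamma+\theta$.
\end{proof}

\subsection{The ranking}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The rule maintains $p_i\ge u_i$ and $P_c\le1$.  At time $t$ of its run,
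\eqref{eq:rate} gives $p_i(C)=u_i(C)+t\,h_i(C)$.  If time one is reached, then
$P(C)=m$ and every $P_c$ equals one.  Thus all candidates are ranked by time
one, and $p_i(C)\le m$ throughout.

Consider the moment of the $k$th removal, when $R=B$.  Condition (P1) holds.
If $u_i(B)>0$, then $u_i(R)$ has been positive from the start.  Voter $i$ has
therefore priced all unranked candidates at a common, nondecreasing multiple
of her utilities.  Its current value $\alpha_i$ verifies (P2).  Every payment
satisfies
\[
  p_i(W)=p_i(C)-p_i(B)\le m-u_i(B)=k+h_i(B)\le k+\min\{r,s\}\le k+\gamma.
\]
Lemma~\ref{lem:price} proves stability.  The last assertion follows from
$q\le2r$.

To run the rule, it suffices to track $R$ and $P$ through at most $m$ phases.
In each phase $P$ moves linearly, at rational rates of polynomial size that
depend only on the input and on $R$.  A phase multiplies a common denominator
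of $P$ by an integer with polynomially many bits.  The running time is
therefore polynomial.
\end{proof}

This argument controls $p_i(C)$, whereas Lemma~\ref{lem:price} concerns
$p_i(W)$.  To reach Theorem~\ref{thm:main}, a voter must anticipate her
utility for the missing set when she sets her prices.

\subsection{Reductions for the main theorem}

Assume from now on that $\gamma\ge100\ln k$.  Then $k\ge100\ln k$.  Starting
from $k\ge2$, this gives $k>69$ and then $k>420$, so $\ln k>6$.  Write
$\bar u=\sum_iw_iu_i$.

First, we may assume that all utilities are at least some $\zeta\in(0,1)$.
Replacing $u_i$ by $(1-\zeta)u_i+\zeta\one$ multiplies $q$ by $1-\zeta$ and so
preserves the hypothesis.  If the theorem holds for these elections, one
committee works along a sequence $\zeta\to0$.  It also works in the original
election, since a blocker there would remain a blocker for small $\zeta$.

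Second, we may assume that fewer than $k$ candidates have $\bar u_c=1$.
Otherwise some committee gives every voter utility $k$.  A target with a
gainer then has size above $k$ and cannot block.

Third, we may assume that $m\le k^2$.  If $m>k^2$, let $W$ consist of $k$
candidates with the largest values $\bar u_c$, and put
$\beta=\min_{c\in W}\bar u_c$.  Since $r\le k$ and $s>k(k-1)$,
\[
  \beta\ge\frac{\bar u(B)}{s}\ge1-\frac rs>\frac{k-2}{k-1}.
\]
The prices $p_{ic}=u_{ic}/\max\{\bar u_c,\beta\}$ form a price system with
$\alpha_i=1/\beta$.  Each payment is at most $k/\beta\le k+2\le k+\gamma$, so
Lemma~\ref{lem:price} applies.

Put $\Lambda=\ln(2m^2)$ and $L=12\Lambda+3$.  After these reductions,
$L\le48\ln k+12\le50\ln k$.  Hence
\begin{equation}\label{eq:margin}
  \gamma\ge2L\ge L+1.
\end{equation}

\subsection{A continuous lower estimate for rounding}

Let $X=\{x\in[0,1]^C:|x|=k\}$.  A committee \emph{rounds} $x\in X$ if $x_c>0$
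for all its members and $x_c<1$ for all missing candidates.  Put
$M_i(x)=\min\{u_i(\one-x),h_i(\one-x)\}$.  The next lemma is a standard
consequence of dependent rounding~\cite{srinivasan2001}.  We include the short
proof by a concave estimator~\cite{harvey2014}.

\begin{lemma}\label{lem:round}
Every $v\in X$ is rounded by a committee whose missing set $B_v$ satisfies
\begin{equation}\label{eq:conc}
  |u_i(B_v)-u_i(\one-v)|\le\tfrac19M_i(v)+5\Lambda
\end{equation}
for all voters outside a set of weight at most $1/m^2$.
\end{lemma}

\begin{proof}
Start with $y=\one-v$.  While $y$ is not integral, it has two fractional
coordinates, because $|y|=s$.  Shifting mass between them traces a segment in
the cube.  Move to a random endpoint of this segment so that the expected move
is zero.  Integral coordinates never change, and each step creates a new one.
The process ends at the missing set $B$ of a committee that rounds $v$.

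Fix $f\in[0,1]^C$ and $t\in\mathbb R$, and put $\mu=f(\one-v)$.  The function
$F(y)=\prod_c\bigl(1+y_c(e^{tf_c}-1)\bigr)$ is concave on each of these
segments.  Indeed, its factors are positive, and no two of the coefficients
$e^{tf_c}-1$ have opposite signs.  Using $e^{tf_c}-1\le(e^t-1)f_c$, we obtain
\[
  \mathbb E\,e^{tf(B)}=\mathbb E\,F(B)\le F(\one-v)
  \le\exp\bigl((e^t-1)\mu\bigr).
\]
We have $e^{1/5}-1<2/9$ and $1-e^{-1/5}>8/45$.  Markov's inequality at
$t=\pm1/5$ therefore gives
\[
  \Pr\bigl[\,|f(B)-\mu|>\mu/9+5\Lambda\,\bigr]\le2e^{-\Lambda}=1/m^2.
\]
The deviation $|f(B)-\mu|$ is the same for $f=u_i$ and $f=h_i$, since $|B|=s$.
Use whichever has the smaller $\mu$.  The expected weight of the voters
violating \eqref{eq:conc} is then at most $1/m^2$, and some outcome attains
this bound.
\end{proof}

The rounded committee cannot vary continuously with $x$.  We instead construct
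a continuous lower estimate of $u_i(B)$.  It must be valid for every voter,
however small her weight.  It needs to be accurate only for most voters.

\begin{lemma}\label{lem:estimate}
There are continuous functions $\ell_i:X\to[0,\infty)$ with the following
property.  Every $x\in X$ is rounded by a committee whose missing set $B$
satisfies
\begin{equation}\label{eq:valid}
  \ell_i(x)\le u_i(B)-\zeta
\end{equation}
for all voters, and
\begin{equation}\label{eq:accurate}
  u_i(B)-\ell_i(x)\le\tfrac14\min\{u_i(B),h_i(B)\}+L
\end{equation}
for all voters outside a set of weight at most $1/m$.
\end{lemma}

\begin{proof}
Take a finite triangulation of $X$ whose simplices have diameter at most one
in the $1$-norm.  For each vertex $v$, fix $B_v$ by Lemma~\ref{lem:round}.  Let
$\lambda_v(x)$ be the barycentric coordinate of $x$ at $v$, extended by zero
to a continuous function on $X$.  Define
\[
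  \ell_i(x)=\min_v\Bigl\{u_i(B_v)+s\bigl(1-m\lambda_v(x)\bigr)_+\Bigr\}-\zeta,
\]
where $v$ ranges over all vertices.  This function is continuous.  It is
nonnegative because $u_i(B_v)\ge\zeta$.

Fix $x$, and call $v$ active if $\lambda_v(x)>0$.  The active vertices lie in
one simplex.  There are at most $m$ of them, since $X$ has dimension $m-1$.
Choose $v^*$ with $\lambda_{v^*}(x)\ge1/m$ and put $B=B_{v^*}$.  If
$x_c\in\{0,1\}$, then $v^*_c=x_c$.  Hence $C\setminus B$ rounds $x$.  The term
of $v^*$ in the minimum is $u_i(B)\le s$, and every inactive term is at least
$s$.  Therefore
\begin{equation}\label{eq:sandwich}
  \min_{v\text{ active}}u_i(B_v)\le\ell_i(x)+\zeta\le u_i(B).
\end{equation}
This proves \eqref{eq:valid}.

Outside a set of weight at most $1/m$, voters satisfy \eqref{eq:conc} at every
active vertex.  Let $i$ be such a voter and put $M=M_i(v^*)$.  Each active $v$
is within distance one of $v^*$, so
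\[
  u_i(B)-u_i(B_v)
  \le\Bigl(\frac M9+5\Lambda\Bigr)+1+\Bigl(\frac{M+1}9+5\Lambda\Bigr)
  \le\frac{2M}9+10\Lambda+2.
\]
Inequality \eqref{eq:conc} at $v^*$ also gives
$\min\{u_i(B),h_i(B)\}\ge8M/9-5\Lambda$.  Thus
\[
  \frac{2M}9\le\frac14\min\{u_i(B),h_i(B)\}+\frac54\Lambda.
\]
These two bounds, \eqref{eq:sandwich}, and $\zeta<1$ imply \eqref{eq:accurate}.
\end{proof}

\subsection{Prices from a fixed point}

Extend each $\ell_i$ continuously to $[0,1]^C$ by composing it with Euclidean
projection onto $X$.  Then $0\le\ell_i\le u_i(C)$ on the whole cube.  For a
point $(y,\tau)$ of the box $[0,2]^C\times[0,m+1]$, define
\[
  x_c=\min\{y_c,1\},\qquad b_c=\min\{2-y_c,1\},
\]
and
\begin{equation}\label{eq:prices}
  a_i=\frac{\bigl(\tau-u_i(C)+\ell_i(x)\bigr)_+}
           {\max\{u_i(b)-\ell_i(x),\,\zeta\}},
  \qquad
  p_{ic}=u_{ic}(1+a_ib_c),
  \qquad
  P=\sum_iw_ip_i.
\end{equation}
Here $\tau$ is a common spending limit.  The factor $b_c$ discounts only fully
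selected candidates, as in Lindahl equilibria with
caps~\cite{kroer2025,goel2026}.  Send $(y,\tau)$ to
\[
  \bigl(y+P-\one,\ \tau+k-|x|\bigr),
\]
and truncate each coordinate to its interval.  This is a continuous map from
the box to itself.  By Brouwer's theorem it has a fixed point, which we now
examine.

If $y_c<2$, then $P_c\le1$.  If $y_c=2$, then $b_c=0$ and
$P_c=\bar u_c\le1$.  If $y_c>0$, then $P_c\ge1$.  Hence
\begin{equation}\label{eq:clear}
  P_c\le1\ \text{ for all }c,
  \qquad
  P_c=1\ \text{ whenever }x_c>0.
\end{equation}
If $|x|>k$, then $\tau=0$ and every $a_i$ vanishes.  By \eqref{eq:clear}, more
than $k$ candidates would have $\bar u_c=1$, which we have excluded.  So
$|x|\le k<m$, and some $b_c$ equals one.  It follows that $u_i(b)\ge\zeta$, and
the denominator in \eqref{eq:prices} is at most $u_i(b)$.  Consequently
$p_i(C)=u_i(C)+a_iu_i(b)\ge\tau$ for every voter.  Averaging gives
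\begin{equation}\label{eq:tau}
  \tau\le P(C)\le m.
\end{equation}
Since $|x|<k$ would force $\tau=m+1$, we conclude that $x\in X$.

Let $W=C\setminus B$ be the committee that Lemma~\ref{lem:estimate} assigns to
$x$.  Abbreviate $\ell_i(x)$ to $\ell_i$, and put $\alpha_i=1+a_i$.  On $W$ we
have $x_c>0$, so (P1) follows from \eqref{eq:clear}.  On $B$ we have $x_c<1$
and hence $b_c=1$, which gives (P2).  Also $p_i\ge u_i$.  Thus
\eqref{eq:prices} is a price system for $W$.

By \eqref{eq:valid}, $u_i(b)-\ell_i\ge u_i(B)-\ell_i\ge\zeta$.  The denominator
in \eqref{eq:prices} therefore equals $u_i(b)-\ell_i$, and
\[
  p_i(C)-\alpha_i\ell_i
  =u_i(C)-\ell_i+a_i\bigl(u_i(b)-\ell_i\bigr)
  =\max\{\tau,\,u_i(C)-\ell_i\}.
\]
The payment $p_i(W)=p_i(C)-\alpha_iu_i(B)$ is this quantity minus
$\alpha_i(u_i(B)-\ell_i)$.  If $a_i>0$, the maximum equals $\tau$.  If $a_i=0$,
then $p_i(W)=u_i(W)\le k$.  In both cases,
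\begin{equation}\label{eq:pay}
  \tau-\alpha_i\bigl(u_i(B)-\ell_i\bigr)\le p_i(W)\le\max\{\tau,k\}.
\end{equation}

\subsection{No target blocks}

Suppose that a target blocks $W$.  Define $S$, $\sigma$, and $\theta$ as in
Lemma~\ref{lem:price}.  That lemma and the upper bound in \eqref{eq:pay} give
\begin{equation}\label{eq:high}
  \tau>k+\gamma+\theta.
\end{equation}
By \eqref{eq:tau}, this forces $s-\theta>\gamma$.  So \eqref{eq:margin} shows
that every gainer values the missing set highly:
\[
  u_i(B)\ge s-\theta>2L\qquad(i\in S).
\]

Consider a gainer who satisfies \eqref{eq:accurate}.  Write $U=u_i(B)$ and
$V=h_i(B)$.  Since $U+V=s$, we have $\min\{U,V\}\le2UV/s$.  Since $L\le U/2$
and $V\le\theta$,
\[
  U-\ell_i\le\frac{UV}{2s}+\frac{LU+LV}{s}
  \le\frac Us\,(V+L)\le\frac Us\,(\theta+L).
\]
Now $\alpha_iU=p_i(B)$, so the lower bound in \eqref{eq:pay} becomes
\[
  \tau-p_i(W)\le\frac{p_i(B)}{s}\,(\theta+L).
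\]
The weighted sum of the right side over all voters is at most $\theta+L$,
because $P(B)\le s$.  The gainers violating \eqref{eq:accurate} have weight at
most $1/m$, and each has $\tau-p_i(W)\le m$.  Using \eqref{eq:high} and
\eqref{eq:margin}, we obtain
\begin{align*}
  \sum_{i\in S}w_ip_i(W)
  &\ge\sigma\tau-\theta-L-1\\
  &\ge\sigma(k+\gamma+\theta)-\theta-\gamma
   =\sigma k-(1-\sigma)(\gamma+\theta).
\end{align*}
This contradicts \eqref{eq:under}.  Hence $W$ is in the fractional core.  The
statement about $r$ follows from $q\le2r$, and the proof of
Theorem~\ref{thm:main} is complete.\qed

\section{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) We pad the known cyclic example~\cite{fain2018,pps2021}.  Take two disjoint
groups, each with three candidates and three voters of weight $1/(2k)$.
Within a group, voter $i$ values $c_i$ at $1$ and $c_{i+1}$ at $1/2$, with
indices modulo three.  If $k>3$, add $k-3$ candidates and one voter of weight
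$(k-3)/k$ who values each of them at $1$.  All other utilities are zero.  Then
$q\le m=k+3$.

An unblocked committee must contain all the added candidates.  Some group
therefore receives at most one seat.  By symmetry, its candidates $c_1$ and
$c_3$ are both missing.  Its voters $1$ and $3$ gain from $\{c_1\}$, and their
weight is $1/k$.

(b) Take $k+1$ equally weighted voters.  Each approves one private candidate
and the same $s-1$ common candidates, where $s=m-k$.  There are $m$ candidates,
and $q=k+1$.  Any committee omits $t$ private candidates for some
$1\le t\le s\le k$, and it contains $t-1$ common candidates.  The $t$ affected
voters can afford a target of size
\[
  \frac{tk}{k+1}=(t-1)+\Bigl(1-\frac t{k+1}\Bigr)>t-1.
\]
They keep the elected common candidates and spread the remainder evenly over
their private candidates.  All of them gain.

(c) Split $k+1$ candidates into blocks of sizes $m_1=\lceil(k+1)/2\rceil$ and
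$m_2=\lfloor(k+1)/2\rfloor$.  Voter $j$ approves block $j$ and has weight
$m_j/(k+1)$.  Then $r=m_1=\lfloor k/2\rfloor+1$.  If the missing candidate lies
in block $j$, voter $j$ has utility $m_j-1$.  She blocks by taking each
candidate of her block to the extent $k/(k+1)$.
\end{proof}

\section{Scope and open boundary}

The results concern candidates of equal cost and deviations in which every
member gains strictly.  For approval ballots with integral targets,
\cite{becker2026} already gives existence without any restriction.  The new
content lies in cardinal utilities and in fractional targets with arbitrarily
small gains.  Theorem~\ref{thm:sharp}(b) shows that the latter form of
stability does not follow from core+, which is always attainable.

Additivity cannot be replaced by monotonicity, even if voters disagree about
only $O(\log k)$ candidates.  For large $k$, let $d$ be minimal with
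$\binom{2d}{d}\ge k$.  Take $2d$ disjoint pairs of candidates and a set $Z$ of
$k-2d-1$ further candidates.  Let $T_1,\dots,T_k$ be distinct unions of $d$
pairs, indexed cyclically.  Each of $k$ equally weighted voters $j$ values a
set $Y$ at
\[
  |Y\cap Z|+\frac1k\max\bigl\{(t-j)\bmod k:\ T_t\subseteq Y\bigr\},
\]
where an empty maximum is zero.  If a committee omits a member of $Z$, swapping
it for a paired candidate benefits everyone.  Otherwise the committee has
$2d+1$ paired candidates and contains at most one set $T_t$.  Choose $t$
arbitrarily if it contains none.  Then $Z\cup T_{t+1}$ has size $k-1$ and
benefits $k-1$ voters.  So the Hare core is empty.

Three questions remain.  We do not know whether the term $100\ln k$ can be
replaced by a constant.  We do not know whether a stable committee can be found
in polynomial time throughout the range of Theorem~\ref{thm:main}.  Finally,
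when only $r$ is bounded, the constant $1/2$ is optimal for the fractional
core, but the best constant for the Hare core is only located in $[1/2,1]$.

\end{document}
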